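\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\spa}{\operatorname{span}}

\begin{document}

\title{How Many Products Does a Typical\\ Product of Mixtures Need?}
\author{Claude}
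\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of $m$ mixtures, with $r_1,\ldots,r_m$ product distributions each, expands into a mixture of $K=r_1\cdots r_m$ product distributions. We show that for almost all parameters this expansion cannot be shortened, even with complex weights and limits, for $K$ nearly as large as the rank of a generic tensor. On $n$ binary variables the border rank is exactly $K$, and the expansion is the only one of that length, whenever $K\leq 2^{n-1}/(4n)^m$. The same holds for large $n$ whenever $K\leq 2^{(1-\varepsilon)n}$ and the $r_j$ exceed a constant depending on $\varepsilon$. The earlier arguments, by flattenings and Kruskal's criterion, stop at order $2^{n/2}$. For almost every binary restricted Boltzmann machine with $m$ hidden units we obtain rank $2^{(1-o(1))n}$ as $m/n\to\infty$, and an exponential gain over $2^{n/2}$ at every ratio $m/n>1/2$. A similar bound holds for mixtures of arbitrary polynomially parametrized experts. The proofs relate osculating spaces of the models to error-correcting codes. We also answer a question of Mont\'ufar and Morton on the machine with eight visible and seven hidden units.
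\end{abstract}

\section{Introduction}\label{sec:intro}

Multiplying small mixtures is a cheap way to obtain a large one. Suppose that the $j$-th of $m$ factors is a mixture of $r_j\geq 2$ product distributions of $n$ binary variables. Their renormalized entry-wise product is a mixture of
\[
K=r_1\cdots r_m
\]
product distributions, and yet it has only about $n(r_1+\cdots+r_m)$ parameters. These products of mixtures are the restricted Boltzmann machines (RBMs) whose hidden units have $r_1,\ldots,r_m$ states. The usual binary model $\RBM_{n,m}$ is the case $r_1=\cdots=r_m=2$. A standard argument for products of experts~\cite{Hinton} and distributed representations is that an ordinary mixture would need all $K$ components to do the same job.

Mont\'ufar and Morton~\cite{MM} proved two statements of this kind for $\RBM_{n,m}$. First, if $4\lceil m/3\rceil\leq n$, then \emph{some} choice of weights gives a distribution that needs $2^m$ mixture components. Their proof uses large weights to create $2^m$ strong modes. Second, if $m\leq n/2$, then the table of probabilities can be flattened into a matrix of rank $2^m$. The second argument has a smaller range but a stronger conclusion. It applies to \emph{almost every} choice of weights, however small, and to linear combinations with coefficients of any sign. Strong modes cannot give this: the uniform distribution on the strings of even parity has $2^{n-1}$ of them, and it is a sum of two real product tensors.

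No flattening has rank above $2^{n/2}$, whereas a generic table has tensor rank $\lceil 2^n/(n+1)\rceil$. This paper is concerned with the range between these two numbers.

\begin{problem}\label{prob:main}
How many product tensors are needed to express a typical product of mixtures?
\end{problem}

We write $R$ for the border rank of a product of mixtures with generic parameters (Definition~\ref{def:R}). For almost all weights, the distribution is then not a limit of linear combinations of fewer than $R$ product tensors, real or complex. In particular, it is not a mixture of fewer than $R$ product distributions. We always have
\begin{equation}\label{eq:upper}
R\leq \min\Big\{K,\ \Big\lceil \frac{2^n}{n+1}\Big\rceil\Big\}.
\end{equation}
Our main result determines $R$ exactly until $K$ comes close to the second term.

\begin{theorem}\label{thm:exact}
Consider products of $m$ mixtures on $n$ binary variables, and assume one of the following.
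\begin{enumerate}
\item $K\leq 2^{n-1}/(4n)^m$.
\item $K\leq 2^{(1-\varepsilon)n}$, all $r_j\geq r_0$, and $n\geq n_0$. Here $\varepsilon>0$ is arbitrary, and $r_0,n_0$ are constants depending only on $\varepsilon$.
\end{enumerate}
Then $R=K$. Moreover, for generic parameters, multiplying out the factors gives the only decomposition into $K$ product tensors.
\end{theorem}

For two factors the theorem reaches $K=2^n/(32n^2)$, within a factor $O(n)$ of the point where~\eqref{eq:upper} makes it false. The second item gives families with $O_\varepsilon(n^2)$ parameters whose generic members have an exactly known rank of order $2^{(1-\varepsilon)n}$, with a unique decomposition.

The next result has no restriction on $K$, and it includes binary hidden units. All logarithms are to base two, and $H$ is the binary entropy function.

\begin{theorem}\label{thm:all}
Consider products of $m$ mixtures with $r$ components each, on $n$ binary variables.
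\begin{enumerate}
\item If $s=\log\max\{r,m/n\}$ is at least $2$, then
\[
R\geq \frac12\min\Big\{r^m,\ \frac{2^{(1-H(1/s))n}}{n+1}\Big\}.
\]
\item Fix $r\geq 2$ and $\rho>\frac{1}{2(r-1)}$. There is a $c>0$ such that, for all large $n$ and all $m\geq\rho n$,
\[
R\geq \frac13\min\big\{r^m,\ 2^{(1/2+c)n}\big\}.
\]
\end{enumerate}
\end{theorem}

By the first item and~\eqref{eq:upper}, $\log R=(1-o(1))\min\{m\log r,n\}$ whenever $n$ and $s$ tend to infinity. Thus almost every distribution in $\RBM_{n,m}$ needs $2^{(1-o(1))n}$ products as soon as $m$ grows faster than $n$. By the second item, the flattening bound for $\RBM_{n,m}$ is exceeded by an exponential factor at every ratio $m/n>1/2$. We do not determine the exponent for binary hidden units at a fixed ratio above $1/2$.

The method is not tied to product distributions. An \emph{expert with $D$ parameters} will be any polynomial map $\Psi\colon\C^D\to\C^{\{0,1\}^n}$ with $D\geq1$. Up to normalization, this includes Boltzmann machines of any depth, hidden Markov models, sum-product networks and tensor networks.

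\begin{theorem}\label{thm:experts}
Let $\Psi$ be an expert with $D$ parameters, let $0<\varepsilon<1$, and let $m\geq n(D+1)^{1/\varepsilon}$. For almost all weights, the distribution of $\RBM_{n,m}$ is not a limit of linear combinations of fewer than $2^{(1-\varepsilon)n}/(2D+2)$ values of $\Psi$.
\end{theorem}

The proofs treat the model as a family and differentiate along it. The derivatives of order at most $d$ of a moving product tensor span a space whose dimension is at most the volume of a Hamming ball of radius $d$. A sum of $k$ product tensors therefore accounts for at most $k$ such volumes. For a product of mixtures, we evaluate the derivatives at parameters that are roots of unity. In the Fourier basis they span a union of Hamming balls, centered at the words of a code that we are free to choose. Good codes then give lower bounds on the rank.

\bigskip

Section~\ref{sec:models} defines the models and reviews earlier work. Section~\ref{sec:geometry} develops the method. Section~\ref{sec:osc} introduces the osculating rank and bounds it for mixtures, and Section~\ref{sec:derivatives} computes derivatives of products of mixtures. Section~\ref{sec:packings} derives exact ranks and uniqueness from codes with large minimum distance, and Section~\ref{sec:random} derives a general inequality from random codes. These results hold for visible variables with any finite state spaces. Section~\ref{sec:power} deduces the three theorems above. It ends with a short independent argument showing that $\RBM_{8,7}$ has $2^7$ strong modes, which was left open in~\cite{MM}. Section~\ref{sec:discussion} contains a discussion.

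\section{Ranks of products of mixtures}\label{sec:models}

Let $n,m\geq1$. The visible and hidden state spaces are
\[
\X=\X_1\times\cdots\times\X_n,\qquad \Y=\Y_1\times\cdots\times\Y_m,
\]
where $\X_i=\Z/q_i\Z$ and $\Y_j=\Z/r_j\Z$ with $q_i,r_j\geq 2$. Thus $K=|\Y|$. The group structure is only a device for the proofs. For $J\subseteq[n]$ put $\X_J=\prod_{i\in J}\X_i$. We write $d_H$ for the Hamming distance, and $V_J(d)$, $V_\X(d)$, $V_\Y(d)$ for the number of points in a Hamming ball of radius $d$ in $\X_J$, $\X$, $\Y$. For binary visible variables we will use the standard estimates
\begin{equation}\label{eq:balls}
V_\X(d+1)\leq(n+1)V_\X(d),\qquad V_\X(d)\leq 2^{H(\delta)n}\quad\text{if } d\leq\delta n\leq n/2.
\end{equation}

\begin{definition}
A \emph{product tensor} is an element $u_1\otimes\cdots\otimes u_n$ of $\C^\X$, with $u_i\in\C^{\X_i}$. Let $\sigma_k$ be the closure of the set of sums of $k$ product tensors. The \emph{border rank} of $p\in\C^\X$ is the least $k$ with $p\in\sigma_k$.
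\end{definition}

The Euclidean and Zariski closures agree here, as they do for the image of any complex polynomial map. For binary variables, $\sigma_k$ contains the model $\Mcal_{n,k}$ of mixtures of $k$ product distributions. It fills the whole space when $k\geq 2^n/(n+1)$, see~\cite{CGG11}. This gives the second term in~\eqref{eq:upper}.

\begin{definition}\label{def:R}
Let $\theta=(\theta_{j,a,i,b})$ be complex parameters, indexed by $j\in[m]$, $a\in\Y_j$, $i\in[n]$, $b\in\X_i$. The \emph{product of mixtures} $T(\theta)\in\C^\X$ is
\begin{equation}\label{eq:T}
T(\theta)(x)=\prod_{j\in[m]}\ \sum_{a\in\Y_j}\ \prod_{i\in[n]}\theta_{j,a,i,x_i}=\sum_{h\in\Y}v_h(x),
\qquad v_h(x)=\prod_{j\in[m]}\prod_{i\in[n]}\theta_{j,h_j,i,x_i}.
\end{equation}
Each $v_h=v_h(\theta)$ is a product tensor. We let $R$ be the least $k$ such that $T(\theta)\in\sigma_k$ for all $\theta$.
\end{definition}

When the entries of $\theta$ are exponentials of real weights, normalizing $T(\theta)$ gives the distributions of the discrete RBM~\cite{MMdiscrete}. When all $q_i=r_j=2$, these are the distributions of the binary RBM with finite weights~\cite[Proposition~2.3]{MM}, and $\RBM_{n,m}$ is their closure.

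A property is \emph{generic} if it holds outside the zero set of a non-zero polynomial in $\theta$. It then holds for Lebesgue almost all real weights. The set $\{\theta\colon T(\theta)\in\sigma_{R-1}\}$ is a proper algebraic subset, so the border rank of $T(\theta)$ is generically equal to $R$.

\begin{remark}
The exceptional sets in Theorems~\ref{thm:exact} and~\ref{thm:all} are defined over $\Q$. By the Lindemann--Weierstrass theorem, the exponentials of algebraic numbers that are linearly independent over $\Q$ are algebraically independent. Hence the conclusions hold, for example, when the weights are the square roots of distinct primes, multiplied by any positive rational number.
\end{remark}

The algebraic study of RBMs as Hadamard products of secant varieties began in~\cite{CMS}; see~\cite{AMO} for recent results on their dimensions. For $m=1$, the generic rank and the uniqueness of decompositions of binary tensors are well understood~\cite{CGG11,BCO}. Those results concern a generic point of $\sigma_K$. They do not apply to~\eqref{eq:T}, which for binary variables ranges over a subvariety of dimension at most $(n+1)\sum_j r_j$. For such special points, Mont\'ufar and Morton~\cite[Theorem~4.5]{MM} use a flattening, and Oneto and Vannieuwenhoven~\cite{OV} use Kruskal's criterion after arranging the variables in three groups. Both arguments need two disjoint groups of variables with at least $K/2$ joint states each, and hence $K=O(\sqrt{|\X|})$. We know of no earlier bound for the border rank of~\eqref{eq:T} beyond this order, apart from what follows by comparing dimensions.

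Our proofs build on several older ideas. Spans of partial derivatives are a standard subadditive measure in algebraic complexity~\cite{NW}; here the derivatives are taken in the parameters of the model. Osculating spaces of secant varieties are described by a higher-order form of Terracini's lemma~\cite{BBCF}. That a family with few parameters can escape from one with many, by growing faster in high degree, underlies the work of Shoup and Smolensky~\cite{SS} and Raz's elusive functions~\cite{Raz}. Codes of minimum distance three were used to compute tangent spaces of secant varieties in~\cite{CGG02}, and of RBMs in~\cite{CMS}.

\section{Osculating spaces and codes}\label{sec:geometry}

In this section we define an invariant of parametrized families of tensors. We bound it from above for mixtures (Section~\ref{sec:osc}) and from below for products of mixtures (Sections~\ref{sec:derivatives}--\ref{sec:random}).

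\subsection{The osculating rank}\label{sec:osc}

Fix an integer $d\geq0$ and a partition $[n]=I\sqcup J$ with $J\neq\emptyset$. Write visible states as $x=(y,z)\in\X_I\times\X_J$. The most important case is $I=\emptyset$, where $\X_I$ is a single point.

\begin{definition}
Let $\Phi\colon\C^P\to\C^\X$ be a polynomial map. Let $M_\Phi(\theta)$ be the matrix with entries $\partial^\alpha\Phi(\theta)(y,z)$. Its rows are indexed by the pairs $(y,\alpha)$, where $\alpha$ is a multi-index with $0\leq|\alpha|\leq d$, and its columns are indexed by $z$. The \emph{osculating rank} $\mu(\Phi)$ is the maximal rank of $M_\Phi(\theta)$ over all $\theta\in\C^P$.
\end{definition}

Equivalently, $\mu(\Phi)$ is the size of the largest minor of $M_\Phi$ that does not vanish identically. For $d=0$ it is the generic rank of a flattening. For $I=\emptyset$ it is the dimension of the generic $d$-th osculating space of the family.

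\begin{lemma}\label{lem:monotone}
Let $\Phi\colon\C^P\to\C^\X$ and $\Psi\colon\C^D\to\C^\X$ be polynomial maps. If every value of $\Phi$ is a limit of sums of $k$ values of $\Psi$, then $\mu(\Phi)\leq k\,\mu(\Psi)$.
\end{lemma}

The image of $\Phi$ might consist entirely of proper limits of such sums. To deal with this we use the following standard fact, see~\cite[Section~20.6]{BCS}. Let $F$ be an algebraically closed field, $\Psi\colon F^D\to F^N$ a polynomial map, and $p$ a point in the Zariski closure of its image. Then there is a vector of Laurent series $\eta\in F((t))^D$ with
\begin{equation}\label{eq:curve}
\Psi(\eta)\in p+t\,F[[t]]^N.
\end{equation}
(The closure of the graph of $\Psi$ in $\mathbb{P}^D\times F^N$ has a point above $p$. Take an irreducible curve through this point that meets the graph, and expand in a local parameter of its normalization.)

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
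Consider the map $(\eta_1,\ldots,\eta_k)\mapsto\sum_a\Psi(\eta_a)$. Each row of its matrix lies in the sum of the row spaces of the $M_\Psi(\eta_a)$, so its osculating rank is at most $k\,\mu(\Psi)$. It therefore suffices to treat $k=1$.

Let $F$ be an algebraic closure of the field $\C(\theta)$ of rational functions. Every complex polynomial that vanishes on the image of $\Psi$ vanishes at the point $\Phi(\theta)\in F^\X$. These polynomials generate the ideal of the image of $\Psi$ over $F$, because kernels of linear maps commute with field extensions. Hence~\eqref{eq:curve} holds with $p=\Phi(\theta)$, for some $\eta\in F((t))^D$.

In characteristic zero, the partial derivatives in $\theta$ extend uniquely to commuting derivations of $F$. Extend them to $F((t))$ coefficient by coefficient. By the chain rule,
\[
\partial^\alpha\big(\Psi(\eta)\big)=\sum_{|\beta|\leq|\alpha|}c_{\alpha\beta}\,(\partial^\beta\Psi)(\eta)
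\]
with scalars $c_{\alpha\beta}\in F((t))$. So the matrix with entries $\partial^\alpha(\Psi(\eta))(y,z)$, $|\alpha|\leq d$, is a left multiple of $M_\Psi(\eta)$, and all its minors of size $\mu(\Psi)+1$ vanish. By~\eqref{eq:curve}, this matrix has entries in $F[[t]]$ and reduces to $M_\Phi(\theta)$ at $t=0$. The same minors of $M_\Phi$ therefore vanish identically.
\end{proof}

For a non-zero product tensor $u=\bigotimes_{i\in J}u_i$, let $O_d(u)$ be the span of all product tensors obtained from $u$ by replacing at most $d$ factors. Extend each $u_i$ to a basis of $\C^{\X_i}$. In the resulting basis of $\C^{\X_J}$, the space $O_d(u)$ is spanned by the vectors in a Hamming ball around $u$. Hence
\begin{equation}\label{eq:dimO}
\dim O_d(u)=V_J(d).
\end{equation}
If the factors of $u$ depend analytically on some parameters, then by the Leibniz rule all derivatives of $u$ of order at most $d$ lie in $O_d(u)$.

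\begin{corollary}\label{cor:bound}
We have $R\geq \mu(T)/V_J(d)$.
\end{corollary}

\begin{proof}
Let $\Psi(u_1,\ldots,u_n)=u_1\otimes\cdots\otimes u_n$. At a generic point, every row of $M_\Psi$ lies in $O_d(\bigotimes_{i\in J}u_i)$. Thus $\mu(\Psi)\leq V_J(d)$, and Lemma~\ref{lem:monotone} applies with $\Phi=T$ and $k=R$.
\end{proof}

\subsection{Derivatives of products of mixtures}\label{sec:derivatives}

Each derivative of $T$ acts on one visible and one hidden unit at the same time. The visible part will pay for the denominator in Corollary~\ref{cor:bound}, and the hidden part will be the gain.

\begin{lemma}\label{lem:euler}
Let $\phi\colon\Y\to\C$ and $\gamma\colon\X_J\to\C$ each depend on at most $d$ coordinates. For every $\theta$ and every $y\in\X_I$, the row space of $M_T(\theta)$ contains the vector
\[
z\mapsto\sum_{h\in\Y}\phi(h)\,\gamma(z)\,v_h(y,z).
\]
\end{lemma}

\begin{proof}
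The operator $\theta_{j,a,i,b}\,\partial/\partial\theta_{j,a,i,b}$ multiplies the monomial $v_h(x)$ by the product of indicators $[h_j=a][x_i=b]$. A product of $d$ such operators is a differential operator of order $d$. It multiplies $v_h(x)$ by $\prod_{l=1}^d[h_{j_l}=a_l]\cdot\prod_{l=1}^d[x_{i_l}=b_l]$, where the indices are arbitrary and may repeat. Any function of at most $d$ coordinates is a linear combination of products of $d$ indicators. Hence $\phi(h)\gamma(z)$ is a linear combination of these multipliers.
\end{proof}

We apply the lemma at complex parameters. For $s\in\X$ let
\[
\chi_s(x)=\exp\Big(2\pi\sqrt{-1}\,\sum_{i}s_ix_i/q_i\Big).
\]
These characters are product tensors and form a basis of $\C^\X$. They satisfy $\chi_s\chi_{s'}=\chi_{s+s'}$, and $\chi_s$ depends only on the coordinates $i$ with $s_i\neq0$. We use the same notation on $\X_J$, and we write $\psi_s$ for the characters of $\Y$.

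\begin{definition}
A \emph{sum code} is a map $G\colon\Y\to\X$ of the form $G(h)=g_1(h_1)+\cdots+g_m(h_m)$, where the $g_j\colon\Y_j\to\X$ are arbitrary maps. Sum codes between other products of cyclic groups are defined in the same way.
\end{definition}

A sum code determines parameters
\begin{equation}\label{eq:thetaG}
\theta^G_{j,a,i,b}=\exp\big(2\pi\sqrt{-1}\,g_j(a)_i\,b/q_i\big),\qquad\text{for which}\qquad v_h(\theta^G)=\chi_{G(h)}.
\end{equation}

\subsection{Sphere packings, exact ranks, uniqueness}\label{sec:packings}

\begin{theorem}\label{thm:code}
Let $G\colon\Y\to\X$ be a sum code, and let $\Delta=\min_{h\neq h'}d_H(G(h),G(h'))$.
\begin{itemize}
\item If $\Delta\geq 2m+1$, then $R=K$.
\item If $\Delta\geq 2m+2$, then for generic $\theta$ the only decomposition of $T(\theta)$ into $K$ product tensors is~\eqref{eq:T}, up to the order of the terms.
\end{itemize}
\end{theorem}

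In this subsection we take $I=\emptyset$ and $d=m$. Write $V=V_\X(m)$ and $O(u)=O_m(u)$, and let $S(\theta)\subseteq\C^\X$ be the row space of $M_T(\theta)$. Let $N\subseteq\X$ be the union of the Hamming balls of radius $m$ around the codewords $G(h)$.

\begin{proof}[Proof of the first item]
Apply Lemma~\ref{lem:euler} at $\theta^G$, with $\phi$ the indicator of a single hidden state $h$, and with $\gamma=\chi_e$ for an $e$ of Hamming weight at most $m$. It gives $\chi_{G(h)+e}\in S(\theta^G)$. The balls forming $N$ are disjoint, so $\mu(T)\geq|N|=KV$. By Corollary~\ref{cor:bound}, $R\geq K$. The reverse inequality is clear from~\eqref{eq:T}.
\end{proof}

For the second item we show that the terms $v_h$ can be read off from the space $S(\theta)$.

\begin{lemma}\label{lem:recover}
Assume $\Delta\geq2m+2$. For generic $\theta$ we have $S(\theta)=\bigoplus_hO(v_h)$, and every non-zero product tensor $u$ with $O(u)\subseteq S(\theta)$ is a multiple of one of the $v_h$.
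\end{lemma}

\begin{proof}
By Chevalley's theorem, the parameters with these properties form a constructible set. It suffices to show that this set contains a Euclidean neighborhood of $\theta^G$.

Near $\theta^G$, the Leibniz rule gives $S(\theta)\subseteq\sum_hO(v_h)$, and semicontinuity of the rank gives $\dim S(\theta)\geq KV$. By~\eqref{eq:dimO}, $S(\theta)=\bigoplus_hO(v_h)$ there. This space depends analytically on $\theta$, and
\[
S(\theta^G)=\spa\{\chi_s\colon s\in N\}.
\]
Since $\Delta\geq2m+2$, we have $n\geq 2m+2$, and a point at distance exactly $m+1$ from a codeword does not belong to $N$. In what follows, all coordinates refer to the character basis. We write $\chi_s=\bigotimes_i\chi_{i,s_i}$.

\smallskip
\emph{The claim at $\theta^G$.} Suppose that $O(u)\subseteq S(\theta^G)$, and that $\chi_s$ occurs in $u$ with a non-zero coefficient. Let $d_H(s,s')\leq m$. Replacing $u_i$ by $\chi_{i,s'_i}$ wherever $s'_i\neq s_i$ gives an element of $O(u)$ in which $\chi_{s'}$ occurs. Thus the ball of radius $m$ around $s$ lies in $N$. In particular, $d_H(s,c)\leq m$ for some codeword $c$. If $s\neq c$, we can change $m+1-d_H(s,c)\leq m$ further coordinates of $s$ and reach distance $m+1$ from $c$, which is impossible. So the support of $u$ consists of codewords. This support is a product set, and no two codewords are adjacent, so it is a single codeword. Hence $u$ is a multiple of some $v_h(\theta^G)$.

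\smallskip
\emph{The claim near $\theta^G$.} The non-zero product tensors up to scale form a compact space, on which $O(u)$ varies continuously. Hence, as $\theta\to\theta^G$, all solutions of $O(u)\subseteq S(\theta)$ approach the finite set of the $\chi_{G(h)}$. It remains to see that there is only one solution near $\chi_c$, for each codeword $c=G(h)$. Use the chart
\[
u(\xi)=\bigotimes_{i\in[n]}\Big(\chi_{i,c_i}+\sum_{b\neq c_i}\xi_{i,b}\,\chi_{i,b}\Big).
\]
For each pair $(i,b)$ with $b\neq c_i$, choose a point $s=s(i,b)$ with $s_i=b$ and $d_H(s,c)=m+1$. Let $u^{i,b}(\xi)\in O(u(\xi))$ be obtained by replacing the $l$-th factor by $\chi_{l,s_l}$, for each of the $m$ indices $l\neq i$ with $s_l\neq c_l$. Let $\pi_\theta$ be the projection onto $\spa\{\chi_{s'}\colon s'\notin N\}$ with kernel $S(\theta)$. Define $E_{i,b}(\theta,\xi)$ as the coefficient of $\chi_{s(i,b)}$ in $\pi_\theta\,u^{i,b}(\xi)$.

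These functions are analytic near $(\theta^G,0)$, and they vanish whenever $O(u(\xi))\subseteq S(\theta)$. Since $s(i,b)\notin N$, we have $E_{i,b}(\theta^G,\xi)=\xi_{i,b}$. By the implicit function theorem, the system $E(\theta,\xi)=0$ has a unique solution near $\xi=0$ for $\theta$ near $\theta^G$. That solution is given by $v_h(\theta)$.
\end{proof}

\begin{proof}[Proof of the second item of Theorem~\ref{thm:code}]
Consider the constructible set of pairs formed by a parameter $\theta$ and the factors of a decomposition $T(\theta)=u^{(1)}+\cdots+u^{(K)}$ different from~\eqref{eq:T}. Assume that its projection to the parameter space is Zariski dense. By generic smoothness, the projection then has an analytic section over a non-empty Euclidean open set. We may choose this set so that Lemma~\ref{lem:recover} applies on it and $T(\theta)$ has border rank $K$. In particular, no $u^{(a)}$ vanishes there.

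Differentiating $T(\theta)=\sum_au^{(a)}(\theta)$ gives $S(\theta)\subseteq\sum_aO(u^{(a)})$. The left side has dimension $KV$ and the right side at most $KV$, so they are equal. By Lemma~\ref{lem:recover}, each $u^{(a)}$ is a multiple of some $v_h$. The $K$ tensors $v_h$ are linearly independent, so the two decompositions agree. This is a contradiction.
\end{proof}

\subsection{Random codes}\label{sec:random}

If we are willing to lose a constant factor, the Hamming balls only need to be mostly disjoint, and a random code suffices. We can then also use derivatives of order less than $m$ and combine them with a flattening.

\begin{theorem}\label{thm:master}
For every $d\geq0$ and every partition $[n]=I\sqcup J$ with $J\neq\emptyset$,
\[
\frac1R\ \leq\ \frac{V_J(d)}{\mu(T)}\ \leq\ \frac1K+\frac{1}{|\X_I|\,V_\Y(d)}+\frac{V_J(d)}{|\X_J|}.
\]
If $I=\emptyset$, the term $1/K$ can be omitted.
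\end{theorem}

The proof uses the following lemma twice, once on each side of the machine.

\begin{lemma}\label{lem:sumset}
Let $A$ and $A'$ be products of finite cyclic groups, and let $L\subseteq A'$ and $B\subseteq A$ be non-empty. There is a sum code $G\colon A'\to A$ with
\[
\frac{1}{|G(L)+B|}\leq\frac{1}{|L||B|}+\frac1{|A|}.
\]
\end{lemma}

\begin{proof}
Choose all values $g_j(a)$ independently and uniformly in $A$. For $h\neq h'$, the difference $G(h)-G(h')$ is uniform in $A$. The expected number of solutions of $G(h)+e=G(h')+e'$, with $h,h'\in L$ and $e,e'\in B$, is therefore at most $|L||B|+|L|^2|B|^2/|A|$. Fix a $G$ with at most this many solutions. By the Cauchy--Schwarz inequality, the number of solutions is at least $|L|^2|B|^2/|G(L)+B|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
The first inequality is Corollary~\ref{cor:bound}. For the second, let $B_\Y\subseteq\Y$ and $B_J\subseteq\X_J$ be the Hamming balls of radius $d$ around zero.

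By Lemma~\ref{lem:sumset} there is a sum code $G'\colon\X_I\to\Y$ such that the space
\[
U=\spa\{\psi_s\colon s\in G'(\X_I)+B_\Y\}\subseteq\C^\Y
\]
satisfies
\begin{equation}\label{eq:U}
\frac{1}{\dim U}\leq\frac{1}{|\X_I|\,V_\Y(d)}+\frac1K.
\end{equation}
If $I=\emptyset$, then simply $\dim U=V_\Y(d)$.

Let $w(h)=\sum_jw_j(h_j)$ be an injective integer valued function on $\Y$, such as the mixed radix value of $h$. By Gaussian elimination, $U$ has a basis $(\phi_h)_{h\in L}$, indexed by a set $L\subseteq\Y$, with $\phi_h(h)=1$ and $\phi_h(h')=0$ whenever $w(h')<w(h)$. By Lemma~\ref{lem:sumset} again, there is a sum code $G\colon\Y\to\X_J$ with
\begin{equation}\label{eq:GL}
\frac{1}{|G(L)+B_J|}\leq\frac{1}{\dim U\cdot V_J(d)}+\frac1{|\X_J|}.
\end{equation}

Now choose the parameters. For $i\in J$ use~\eqref{eq:thetaG}. For $i\in I$, writing $G'(y)=\sum_ig'_i(y_i)$, put $\theta_{j,a,i,b}=\exp(2\pi\sqrt{-1}\,g'_i(b)_j\,a/r_j)$. Finally, multiply each $\theta_{j,a,1,b}$ by $t^{w_j(a)}$, where $t>0$. Then
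\[
v_h(y,z)=t^{w(h)}\,\psi_{G'(y)}(h)\,\chi_{G(h)}(z).
\]
Apply Lemma~\ref{lem:euler} to all $y\in\X_I$ and to the characters indexed by $B_\Y$ and $B_J$. By linearity, the row space of $M_T$ contains $\sum_{h'}t^{w(h')}\phi(h')\chi_{G(h')+e}$ for every $\phi\in U$ and every $e\in B_J$. In particular, for $h\in L$ it contains
\[
t^{-w(h)}\sum_{h'\in\Y}t^{w(h')}\phi_h(h')\,\chi_{G(h')+e}=\chi_{G(h)+e}+O(t).
\]
Distinct characters are linearly independent, so for small $t$ the rank is at least $|G(L)+B_J|$. The theorem follows from~\eqref{eq:U} and~\eqref{eq:GL}.
\end{proof}

\section{Representational power}\label{sec:power}

From now on all visible variables are binary, so that $\X=\F_2^n$.

\subsection{When is the expansion of a product the shortest one?}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\kappa=\sum_j\lceil\log r_j\rceil$, so that $2^\kappa\leq2^mK$. Suppose that there is a binary linear code of length $n$, dimension $\kappa$ and minimum distance at least $2m+2$. Write it as a direct sum of subspaces of dimensions $\lceil\log r_j\rceil$, and let $g_j$ be an injection of $\Y_j$ into the $j$-th summand. The resulting sum code has $\Delta\geq2m+2$, and Theorem~\ref{thm:code} applies. It remains to find the linear code.

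For the first item we use a BCH code~\cite[Chapter~9]{MS}. Let $e=\lceil\log(n+1)\rceil$, so that $2^e\leq2n$. Take the parity check matrix with columns $(1,a,a^3,\ldots,a^{2m-1})$, for $n$ distinct non-zero elements $a\in\F_{2^e}$. Its binary kernel has codimension at most $me+1$ and minimum distance at least $2m+2$. Its dimension is at least $\kappa$, because
\[
2^{\kappa+me+1}\leq 2\,(4n)^mK\leq2^n.
\]

For the second item, choose an integer $s\geq4$ with $1/s+H(2/s)\leq\varepsilon/2$, and put $r_0=2^s$. From $r_0^m\leq K\leq2^n$ we get $m\leq n/s$. By~\eqref{eq:balls}, for large $n$,
\[
2^\kappa\,V_\X(2m+1)\leq 2^{n/s}\,2^{(1-\varepsilon)n}\,(n+1)\,2^{H(2/s)n}\leq2^n.
\]
We now use the Gilbert--Varshamov argument. The balls of radius $2m+1$ around a linear code of dimension less than $\kappa$ do not cover $\F_2^n$. Adjoining an uncovered vector keeps the minimum distance at least $2m+2$. Starting from the zero code, we reach dimension $\kappa$.
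\end{proof}

\begin{example}
The Golay code has length $23$, dimension $12$ and minimum distance $7$. By Theorem~\ref{thm:code}, a generic product of three mixtures with $16$ components each, on $23$ binary variables, has border rank $4096$. Its flattenings have rank at most $2048$.

The BCH code above with $n=31$ and $m=2$ has dimension at least $20$. So a generic product of two mixtures with $2^{10}$ components each has border rank $2^{20}$ and a unique decomposition of that length. Here flattenings stop at $2^{15}$, and a generic tensor has rank $2^{26}$.
\end{example}

\subsection{How many products does a typical RBM need?}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For the first item take $I=\emptyset$ and $d=\min\{m,\lceil n/s\rceil\}$. If $d=m$, then $V_\Y(d)=r^m$. Otherwise $d=\lceil n/s\rceil\leq n$, and we have both
\[
V_\Y(d)\geq r^d\qquad\text{and}\qquad V_\Y(d)\geq\binom md\geq(m/n)^d,
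\]
so that $V_\Y(d)\geq2^{sd}\geq2^n$. By~\eqref{eq:balls}, $V_\X(d)\leq(n+1)2^{H(1/s)n}$. Theorem~\ref{thm:master} gives
\[
\frac1R\leq\frac{1}{\min\{r^m,2^n\}}+\frac{n+1}{2^{(1-H(1/s))n}},
\]
which implies the claim.

For the second item, fix $\beta$ with $1/2<\beta<\min\{1,\rho(r-1)\}$. For $0<\delta<\min\{\rho,\beta\}/2$ put
\[
a=\rho H(\delta/\rho)+\delta\log(r-1),\qquad b=\beta H(\delta/\beta).
\]
As $\delta\to0$, both numbers tend to zero, and $a-b=\delta\log(\rho(r-1)/\beta)+O(\delta^2)$. So we can fix $\delta$ with $b<a<\beta-1/2$. Take $d=\lfloor\delta n\rfloor$ and
\[
|J|=\Big\lfloor\frac{1+a+b}{2}\,n\Big\rfloor\leq\beta n.
\]
Uniformly in $m\geq\rho n$, we have $V_\Y(d)\geq\binom md(r-1)^d\geq2^{(a-o(1))n}$. Also $V_J(d)\leq2^{(b+o(1))n}$. Hence both $|\X_I|V_\Y(d)$ and $|\X_J|/V_J(d)$ are at least $2^{(1/2+(a-b)/2-o(1))n}$. Theorem~\ref{thm:master} gives the claim for any $0<c<(a-b)/2$.
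\end{proof}

\begin{remark}
For $r\geq3$ we have $r-1>\log r$, so $\rho$ can be chosen below $1/(2\log r)$. For $m<\rho n$ we can use Theorem~\ref{thm:master} with $d=0$ and $|J|=\lfloor n/2\rfloor$. It follows that, for large $n$, $R\geq r^m/3$ whenever $r^m\leq2^{(1/2+c)n}$. Thus already for ternary hidden units the expansion is optimal up to a constant factor beyond the range of flattenings.
\end{remark}

\subsection{Can a mixture of stronger experts do better?}

\begin{proof}[Proof of Theorem~\ref{thm:experts}]
Take $I=\emptyset$ and $d=\lceil\varepsilon n/\log(D+1)\rceil\leq n$. Then
\[
V_\Y(d)\geq(m/n)^d\geq(D+1)^{d/\varepsilon}\geq2^n,
\]
and Theorem~\ref{thm:master} gives $\mu(T)\geq2^{n-1}$.

Let $\Psi'(\lambda,\eta)=\lambda\Psi(\eta)$. Its derivatives of order at most $d$ lie in the span of those of $\Psi$, so
\[
\mu(\Psi')\leq\binom{D+d}{d}\leq(D+1)^d\leq(D+1)\,2^{\varepsilon n}.
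\]
Let $k<2^{(1-\varepsilon)n}/(2D+2)$. By Lemma~\ref{lem:monotone}, some value of $T$ lies outside the closure of the set of sums of $k$ values of $\Psi'$. This closure is an algebraic set and is invariant under scaling. Hence $T(\theta)$ and its normalization lie outside of it for generic $\theta$.
\end{proof}

\subsection{Eight visible and seven hidden units}

We close with a complement on non-negative mixtures and special weights. A \emph{strong mode} of a distribution is a state that is more probable than all its Hamming neighbors together. A mixture of $k$ product distributions has at most $k$ strong modes~\cite[Theorem~3.7]{MM}. Mont\'ufar and Morton showed that $\RBM_{n,n-1}$ attains $2^{n-1}$ strong modes for $n=4$, but not for $n=6$ or for odd $n>1$. They asked about $n=8$.

\begin{proposition}\label{prop:87}
The model $\RBM_{8,7}$ contains distributions with $2^7$ strong modes. If $8\lceil m/7\rceil\leq n$, then $\Mcal_{n,k}$ contains $\RBM_{n,m}$ exactly when $k\geq2^m$.
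\end{proposition}

\begin{proof}
Index the visible units by $a\in\F_2^3$ and the hidden units by the non-zero $u\in\F_2^3$. Identify a visible state with its support $A\subseteq\F_2^3$, and put $\ell_u(A)=\sum_{a\in A}(-1)^{a\cdot u}$. Each $\ell_u$ is linear in the visible state, so
\[
p_t(A)\propto\prod_{u\neq0}\cosh\big(t\,\ell_u(A)\big)
\]
belongs to $\RBM_{8,7}$. For $t>0$ the product lies between $2^{-7}e^{tf(A)}$ and $e^{tf(A)}$, where $f(A)=\sum_{u\neq0}|\ell_u(A)|$.

The function $f$ is invariant under complementation and under affine bijections of $\F_2^3$. These bijections act transitively on the sets of each size up to three. Evaluating on one set of each size gives $f=0,7,6,9$ for $|A|=0,1,2,3$. For $|A|=4$, all $\ell_u(A)$ are even, and Parseval's identity gives $\sum_{u\neq0}\ell_u(A)^2=16$. Hence $f(A)\leq8$. Altogether,
\[
\begin{array}{c|ccccccccc}
|A|&0&1&2&3&4&5&6&7&8\\\hline
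f(A)&0&7&6&9&\leq8&9&6&7&0
\end{array}
\]
If $|A|$ is odd and $A'$ is a neighbor of $A$, then $p_t(A')/p_t(A)\leq2^7e^{-t}$. So all $2^7$ odd states are strong modes for large $t$.

Let $l=\lceil m/7\rceil$. Take $l$ independent copies of $p_t$ with $t$ large, and give the remaining visible units large biases. This yields $2^{7l}$ strong modes in $\RBM_{n,7l}$. Conditioning on $7l-m$ hidden units writes this distribution as a mixture of $2^{7l-m}$ elements of $\RBM_{n,m}$. If $\Mcal_{n,k}\supseteq\RBM_{n,m}$, it follows that $2^{7l-m}k\geq2^{7l}$. The converse follows from~\eqref{eq:T}, since $\Mcal_{n,k}$ is closed.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that border rank is generically multiplicative under entry-wise products far beyond the square root of the size of the table. For a fixed number of factors this holds up to a polynomial factor from the rank of a generic binary tensor. For factors with a large constant number of components it holds up to $2^{(1-\varepsilon)n}$. In these ranges, the advantage of a product of mixtures over a mixture of products does not depend on specially chosen weights, on multimodality, or on the positivity of the mixture weights. Theorem~\ref{thm:experts} shows that an almost maximal advantage also survives the replacement of product distributions by much stronger experts.

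The results have two limitations. They concern exact representation and approximation to arbitrary precision, and they give no quantitative bound on the error of a smaller mixture. They also rely on generic parameters, so they do not exhibit tensors of high rank with small integer entries.

The following questions remain open.
\begin{itemize}
\item For binary hidden units, is $\log R=(1-o(1))\min\{m,n\}$ at every fixed ratio $m/n$? For ratios above $1/2$, Theorem~\ref{thm:all} gives an exponent that exceeds $1/2$ and tends to one with the ratio, but it does not match~\eqref{eq:upper}.
\item For two factors, does $R=K$ persist up to $K$ of order $2^n/n$? Corollary~\ref{cor:bound} with $d\geq2$ cannot give more than order $2^n/n^2$.
\item Can the unique decomposition in Theorem~\ref{thm:exact} be computed in time polynomial in the size of the table? Lemma~\ref{lem:recover} recovers it from an osculating space, which is not directly available from a single tensor.
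\item Is there an $n>8$ for which $\RBM_{n,n-1}$ attains $2^{n-1}$ strong modes?
\end{itemize}

\end{document}
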